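# DENSE PRECISION MATRIX ESTIMATION UNDER UNRESTRICTED COMMON DYNAMICS: THE RIDGELESS PATH AND THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one panel of $p$ series over $n$ periods. Independent Gaussian innovations with precision matrix $\Theta$ pass through an unknown causal filter, which is common to all series and otherwise unrestricted. No sparsity is imposed. Suppose $n\ge p-1$ and the effective rank $tr(\Theta)/\|\Theta\|$ is at least $r$, where $r$ lies between an absolute constant and $p/2$. We prove that the minimax risk for a partial correlation has exact order $(\log r)/\sqrt r$. The rate is attained by an explicit signed combination of ridgeless nodewise regressions. It equals $(\log p)/\sqrt p$ in models with up to $p/4$ hidden factors of any strength and dense, well conditioned errors. In such models a polynomial rate remains available when $p/n$ is bounded and there are at most $n/4$ factors.

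KEYWORDS: Interpolation, dense precision matrix, hidden factors, serial dependence, minimax rate.

## 1. INTRODUCTION

In this paper we determine how accurately a dense precision matrix can be estimated from one Gaussian panel when all that is known about the serial dependence is that the series share it.

Caner, Capponi, Stojnic, and Dinh (CCSD from now on) look for precision matrix estimators that need neither sparsity nor estimates of the hidden factors. They regress each series on the others, by principal components or by ridgeless interpolation. They prove row-wise consistency for iid data when the signal-to-noise ratio dominates the number of factors. Under that condition the off-diagonal part of every row tends to zero in Euclidean norm, see their (A.83), and their bounds tend to favor principal components. Two questions remain. Can links of non-vanishing size be estimated in a dense system? And what is interpolation good for?

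The two questions have a common answer. A ridgeless regression that interpolates the first $p-t$ observations depends only on the null space of those observations, and a causal filter common to all series leaves that space unchanged. As $t$ increases, the null spaces are distributed like the spans of successive independent draws whose *covariance* is the precision matrix. Each interpolator is biased, but up to a small error its mean is analytic in $t$. We remove the bias by extrapolating the path of interpolators to $t=0$, next to the peak of the double descent curve.

Suppose that $n\ge p-1$ and that $\Theta$ has effective rank at least $r$. Our estimator recovers each partial correlation at the rate
$$\frac{\log r}{\sqrt r}.$$
For large $r\le p/2$ we prove that no estimator has a better rate, however long the panel is. In particular, the logarithm is necessary. It is not obvious that anything can be learned in this model. At $n=p$, maximizing the Gaussian likelihood over the temporal covariance gives a function that does not depend on $\Theta$.

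The closest work is Shah et al. (2020). They estimate a covariance matrix under latent confounding by the projector on the row space of the data, and they note that this projector is invariant to linear mixing of the observations. We use that invariance. There are three main differences. First, their error bound contains a bias of order $n/p$, and balancing it against the stochastic error by discarding observations gives about $p^{-1/3}$. Their faster sample-splitting version is analyzed for independent rows. Second, they reach the precision matrix through sparsity, while we estimate it directly. Third, we prove a matching lower bound.

Zhou (2014) estimates both Kronecker factors from one matrix when their inverses are sparse. Chen et al. (2013) and Shu and Nan (2019) combine sparsity with decay of the serial dependence. Franks et al. (2021) impose no structure but need replicated matrices. Hoff (2016) shows that, when the nuisance covariance is unrestricted, unbiased tests invariant under the full linear group have trivial power. Our estimator is invariant only under the triangular group, a device that goes back to James and Stein (1961). For independent samples, functionals of dense models are studied by Kong and Valiant (2018), Hong et al. (2026), Lin et al. (2026), and Lu (2026).

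Three other ingredients have precedents. The approximate mean of a random projector appears in Dereziński et al. (2020), although we need a finer error bound. Extrapolation in the sample size is the idea of the jackknife of Quenouille (1956). Least favorable priors built by duality with polynomial approximation are used by Cai and Low (2011), among others.

We now fix notation. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $A^+$ is the Moore-Penrose inverse. The effective rank is $re(A):=tr(A)/\|A\|$. For a random scalar, vector, or matrix, $|W|_\ell:=(E\|W\|^\ell)^{1/\ell}$. Positive constants $c,C$ may change from line to line, and they are absolute unless we say otherwise.

## 2. POSSIBLE EXAMPLES

The first example is network analysis. The link between series $j$ and $k$ is the partial correlation
$$\rho_{jk}:=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}.$$
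We estimate all links uniformly and give a confidence interval for each. None of them has to be zero or small.

The second example is regression with many controls. The coefficient of series $k$ in the regression of series $j$ on all other series is $-\Theta_{jk}/\Theta_{jj}$.

The third example is portfolio analysis. For two given vectors $a,b$ of expected returns, the ratio of the squared maximal Sharpe ratios is $a'\Theta a/b'\Theta b$. None of these quantities depends on the scale of $\Theta$.

## 3. MODEL

We observe the $n\times p$ matrix
$$Y=MX, \tag{1}$$
where the rows $x_t'$ of $X$ are the innovations and $M$ is an unknown $n\times n$ filter.

### 3.1. *Assumptions*

ASSUMPTION 1: *(i). The $x_t$ are iid $N(0,\Sigma)$ with $\Sigma$ positive definite, and $\Theta:=\Sigma^{-1}$.*

*(ii). $M$ is lower triangular with nonzero diagonal. It may be random and may depend on $X$ in any way.*

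Equivalently, $y_t=\sum_{s<t}c_{ts}y_s+\sigma_tx_t$ for arbitrary scalars $c_{ts}$ and $\sigma_t\neq0$. This covers unit roots, explosive roots, long memory, breaks in the dynamics, and common stochastic volatility. The data need have no moments. A deterministic $M$ gives the matrix normal model with an arbitrary temporal covariance $MM'$. The substantive restriction is that one filter acts on all series.

A scalar can be moved between $M$ and $X$, so we normalize $tr(\Theta)=1$.

ASSUMPTION 2: *$re(\Theta)\ge r$ for a given integer $r$.*

Assumption 2 places no upper bound on the large eigenvalues of $\Sigma$. Consider the hidden factor model
$$\Sigma=A\Sigma_fA'+\Sigma_U,\qquad A:p\times K. \tag{2}$$
With eigenvalues in decreasing order, Weyl's inequalities give $\lambda_{i+K}(\Sigma)\le\lambda_i(\Sigma_U)$ and $\lambda_p(\Sigma)\ge\lambda_p(\Sigma_U)$. Suppose $K\le p/4$ and at least half of the eigenvalues of $\Sigma_U$ are at most $\kappa$ times the smallest. Then
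$$re(\Theta)=\sum_{i=1}^p\frac{\lambda_p(\Sigma)}{\lambda_i(\Sigma)}\ge\frac p{4\kappa}. \tag{3}$$
The loadings are arbitrary, so no signal-to-noise condition is involved. The matrix $\Sigma_U$ may be dense, and its norm may diverge.

## 4. A LINEAR CLASS OF RIDGELESS ESTIMATORS

For $\max(1,p-n)\le t<p$, let $N_t\subset\mathbb R^p$ be the null space of the first $p-t$ rows of $Y$, and let $P_t$ be the orthogonal projector on it. Let $\hat\alpha_j^{(t)}:=Y_{-j}^+y_j$ be the ridgeless coefficient of column $j$ on the other columns, computed from those rows.

LEMMA 1: *Under Assumption 1,*

*(i). Almost surely,*
$$(P_t)_{j,j}=\frac1{1+\|\hat\alpha_j^{(t)}\|^2},\qquad (P_t)_{j,-j}=\frac{-\hat\alpha_j^{(t)\prime}}{1+\|\hat\alpha_j^{(t)}\|^2}.$$

*(ii). The sequence $(N_t)$ has the same law as $(\mathrm{span}(v_1,\dots,v_t))$, where the $v_t$ are iid $N(0,\Theta)$.*

Remarks. 1. By (i), $P_t$ is the ridgeless estimator of CCSD with the residual variance replaced by $1+\|\hat\alpha_j^{(t)}\|^2$. The residual variance itself is zero under interpolation.

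2. Only the spans in (ii) are observed, so the sample covariance of the $v_t$ is not available.

We study linear combinations of the $P_t$. Let $n\ge p-1$, choose an integer $m\ge2$, and put $d:=\lceil\log_2m\rceil$. With $Le_l$ the Legendre polynomials, define
$$H_d(x):=\sum_{l=0}^{d-1}(2l+1)Le_l(1-2x),\qquad w_t:=\int_{(t-1)/m}^{t/m}H_d(x)\,dx.$$
Set $P_0:=0$ and $w_{m+1}:=0$. The estimator is
$$\hat\Theta:=\sum_{t=1}^m(w_t-w_{t+1})P_t=\sum_{t=1}^mw_t\,q_tq_t', \tag{4}$$
where $q_tq_t':=P_t-P_{t-1}$. One QR decomposition gives all the $q_t$. Let $\hat\rho_{jk}$ be the partial correlation computed from $\hat\Theta$ and truncated to $[-1,1]$. It is set to zero if $\hat\Theta_{jj}$ or $\hat\Theta_{kk}$ is not positive.

By orthogonality of the Legendre polynomials, every polynomial $f$ of degree less than $d$ satisfies
$$\int_0^1H_df=f(0),\qquad\text{and}\qquad\int_0^1H_d^2=H_d(0)=\max_{[0,1]}|H_d|=d^2. \tag{5}$$
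Since $H_d$ has at most $d$ monotone pieces, we also have
$$\sum_tw_t=1,\quad\|w\|\le\frac d{\sqrt m},\quad\|w\|_\infty\le\frac{d^2}m,\quad\sum_t|w_t-w_{t+1}|\le\frac{3d^3}m. \tag{6}$$

## 5. UPPER BOUND

THEOREM 1: *Let Assumptions 1-2 hold, with $n\ge p-1$ and $2\le m\le r/48$.*

*(i). For nonrandom $a,b\in\mathbb R^p$ and $2\le\ell\le m$, with $\delta:=(\log m)\sqrt{\ell/m}$,*
$$|a'(\hat\Theta-\Theta)b|_\ell\le C(\delta+\delta^2)\sqrt{a'\Theta a\;b'\Theta b}.$$

*(ii).*
$$\max_{j\ne k}E|\hat\rho_{jk}-\rho_{jk}|\le C\frac{\log m}{\sqrt m},\qquad E\max_{j\neq k}|\hat\rho_{jk}-\rho_{jk}|\le C(\log m)\sqrt{\frac{\log p}m}.$$

*(iii). If $m\to\infty$, $m/r\to0$, and $|\rho_{jk}|$ stays bounded away from one, then*
$$\frac{\hat\rho_{jk}-\rho_{jk}}{\|w\|(1-\hat\rho_{jk}^2)}\xrightarrow{d}N(0,1).$$

Remarks. 1. The law of $\hat\Theta$ does not depend on $M$. The intervals implied by (iii) need no long-run variance estimate and no unit root pretest.

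2. The only information about $\Theta$ that the estimator uses is a lower bound on its effective rank.

3. The constants are not optimized, and we make no claim about accuracy in panels of moderate size.

## 6. LOWER BOUND AND THE MINIMAX RATE

Extrapolation of degree $d$ reduces the bias geometrically and multiplies the standard error by $d$. The next theorem shows that no method avoids this cost.

THEOREM 2: *There are constants $c,r_0$ such that, for all $n\ge1$, $r\ge r_0$, and $p\ge2r$,*
$$\inf_{\tilde\rho}\sup E|\tilde\rho_{12}-\rho_{12}|\ge c\frac{\log r}{\sqrt r},\qquad\inf_{\tilde\rho}\sup E\max_{j\ne k}|\tilde\rho_{jk}-\rho_{jk}|\ge c\frac{(\log r)^{3/2}}{\sqrt r}.$$
*The infimum is over all estimators. The supremum is over the models that satisfy Assumptions 1-2 with deterministic $M$.*

*If Assumption 2 is replaced by the requirement that $\Theta$ have condition number at most $3/2$, both bounds hold with $p$ in place of $r$, for all $p\ge r_0$.*

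Take $m=\lfloor r/48\rfloor$ in Theorem 1, and use (3) for factor models.

COROLLARY 1: *Let Assumption 1 hold, with $n\ge p-1$.*

*(i). Under Assumption 2 with $r_0\le r\le p/2$, the minimax risk for one partial correlation has exact order $(\log r)/\sqrt r$.*

*(ii). Fix $\kappa\ge3/2$. Consider the models (2) in which $K\le p/4$ and at least half of the eigenvalues of $\Sigma_U$ are at most $\kappa$ times the smallest. As $p\to\infty$, the minimax risk has exact order $(\log p)/\sqrt p$ for one partial correlation and $(\log p)^{3/2}/\sqrt p$ for the largest error.*

Remarks. 1. The estimator uses only the first $p-1$ observations. Later observations cannot improve the order of the minimax risk.

2. In (i), uniformly consistent estimation is possible if and only if $r\to\infty$, because the classes grow as $r$ decreases.

3. For the largest error under Assumption 2, our two bounds match when $\log p\asymp\log r$.

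## 7. TWO EXTENSIONS

### 7.1. *More Series Than Periods*

When $n<p-1$, the part of the path near $t=0$ is not observed. It can still be reached by analytic continuation.

THEOREM 3: *Fix $\gamma\in(0,1)$ and $\kappa\ge1$. Let Assumption 1 hold with $\gamma p\le n<p$. Suppose that at most $n/4$ eigenvalues of $\Sigma$ exceed $\kappa$ times the smallest. There are coefficients $\omega_t$, depending only on $n,p,\gamma,\kappa$, such that the partial correlations computed from $\sum_{t=p-n}^{p-1}\omega_tP_t$ satisfy*
$$E\max_{j\ne k}|\hat\rho_{jk}-\rho_{jk}|\le Cp^{-c},$$
*where $c,C$ depend only on $\gamma,\kappa$.*

The condition holds in (2) when $K\le n/4$ and $\Sigma_U$ has condition number at most $\kappa$. The coefficients come from a duality argument, and we do not determine the best exponent.

### 7.2. *Factors With Their Own Dynamics*

In (1)-(2) the factors and errors pass through the same filter. Now let
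$$Y=FA'+MU, \tag{7}$$
where the rows of $U$ are iid $N(0,\Sigma_U)$ and $A$ has rank $K$. The matrix $M$ is lower triangular and invertible. The pair $(F,M)$ is independent of $U$ and otherwise arbitrary. The targets are the partial correlations $\rho^U_{jk}$ of $\Omega:=\Sigma_U^{-1}$. With $W_z:=(\Sigma_U+zI)^{-1}$, define the largest leverage of a series by
$$\mu:=\sup_{z\ge0}\max_j\frac{[W_zA(A'W_zA)^{-1}A'W_z]_{jj}}{[W_z]_{jj}}.$$

THEOREM 4: *In model (7), let $re(\Omega)\ge r$, $n\ge p-1$, and $\max(2,K)\le m\le r/48$. Then the estimator (4) satisfies*
$$\max_{j\ne k}E|\hat\rho_{jk}-\rho^U_{jk}|\le C\frac{\log m}{\sqrt m}+C(\log m)^3\Big(\frac Km+\mu\Big).$$

If $\Sigma_U$ is diagonal with comparable variances and the loadings are bounded, then $\mu=O(K/\lambda_K(A'A))$. This is the ratio of factors to signal that governs the bounds of CCSD.

## APPENDIX A: PROOFS

**Proof of Lemma 1.** The first $p-t$ rows of $Y$ are an invertible transformation of the first $p-t$ rows of $X$. Hence the two have the same null space, and $Y_{-j}$ has full row rank almost surely.

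(i). The vector with $j$th entry one and remaining entries $-\hat\alpha_j^{(t)}$ is the shortest element of $N_t$ whose $j$th entry is one. That element is $P_te_j/(P_t)_{jj}$, and its squared norm is $1/(P_t)_{jj}$.

(ii). Write $X=Z\Sigma^{1/2}$. Then $N_t$ is $\Theta^{1/2}$ times the corresponding null space of $Z$. The nested null spaces of $Z$ have an orthogonally invariant law, and so do the nested spans of iid standard normal vectors. There is only one such law. **Q.E.D.**

From now on $P_t$ is the projector on the span of iid $N(0,\Theta)$ vectors $v_1,\dots,v_t$, and $q_1,q_2,\dots$ are their Gram-Schmidt vectors. In Lemmas A.1-A.3, $\Theta$ is any positive semidefinite matrix, with eigenvalues $\theta_i$. In its eigenbasis, the matrix with rows $v_1',\dots,v_t'$ has columns $\sqrt{\theta_i}\zeta_i$, where the $\zeta_i$ are iid $N(0,I_t)$. Put
$$S:=\sum_i\theta_i\zeta_i\zeta_i',\quad S_i:=S-\theta_i\zeta_i\zeta_i',\quad R(z):=z\Theta(I+z\Theta)^{-1},\quad g(z):=tr\,R(z).$$
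For $0\le\tau<rank(\Theta)$, let $z(\tau)\ge0$ solve $g(z)=\tau$, and set $\Phi(\tau):=R(z(\tau))$.

For $2\le\ell\le m$ we use the following condition, in which $S_i$ is formed with $t=m$:
$$m\|\Theta\|\le C_0,\qquad z(m)\|\Theta\|\le C_0,\qquad\max_i|S_i^{-1}|_{4\ell}\le C_0. \tag{R}$$
The last bound then also holds for $S^{-1}$ and for all $t\le m$. Constants obtained under (R) depend on $C_0$.

LEMMA A.1: *Let $s,t$ be integers with $4\le4\ell\le s-t$. If $Z$ is a $t\times s$ standard Gaussian matrix, then $|(ZZ')^{-1}|_\ell\le Cs/(s-t)^2$. If $re(\Theta)\ge s$, then $|S^{-1}|_\ell\le Cs^2/((s-t)^2tr\,\Theta)$.*

**Proof.** Proposition 10.4 of Halko et al. (2011) gives
$$P\big(\|Z^+\|\ge eu\sqrt s/(s-t+1)\big)\le u^{-(s-t+1)},\qquad u\ge1.$$
For $t=1$ this is the chi-square lower tail bound. Integration proves the first claim.

The vector $(\theta_i/tr\,\Theta)$ is a convex combination of vectors with $s$ entries equal to $1/s$ and the rest zero. The map $\theta\mapsto\|S^{-1}\|$ is convex. Minkowski's inequality gives the second claim. **Q.E.D.**

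LEMMA A.2: *Suppose $\max_i|S_i^{-1}|_2\le\omega$, and put $\varepsilon:=\omega+t\omega^2\|\Theta\|$.*

*(i). $EP_t-\Phi(t)$ is diagonal in the eigenbasis of $\Theta$, and the absolute values of its entries sum to at most $C\varepsilon\,tr\,\Theta$.*

*(ii). Under (R), $|a'(EP_t-\Phi(t))a|\le Ca'\Theta a$ for all $a$ and all $t\le m$.*

**Proof.** Changing the sign of one $\zeta_i$ shows that $EP_t$ is diagonal. By the Sherman-Morrison formula,
$$(P_t)_{ii}=\frac{\theta_iW_i}{1+\theta_iW_i},\qquad W_i:=\zeta_i'S_i^{-1}\zeta_i.$$
Let $\bar z:=E\,tr\,S^{-1}\le t\omega$. The matrix $S_i^{-1}-S^{-1}$ has rank at most one and lies between $0$ and $S_i^{-1}$. Hence $|EW_i-\bar z|\le\omega$.

Resampling one of $v_1,\dots,v_t$ changes $S_i^{-1}$ by a matrix of rank at most two. The Efron-Stein inequality therefore gives $var(tr\,S_i^{-1})\le Ct\omega^2$, and
$$var(W_i)=2E\,tr\,S_i^{-2}+var(tr\,S_i^{-1})\le Ct\omega^2.$$
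On $x\ge0$, the first two derivatives of $\theta_ix/(1+\theta_ix)$ are bounded by $\theta_i$ and $2\theta_i^2$. Expanding around $EW_i$ yields
$$|(EP_t-R(\bar z))_{ii}|\le C\varepsilon\theta_i.$$
Summing over $i$ gives $|g(\bar z)-t|\le C\varepsilon\,tr\,\Theta$.

The diagonal entries of $R(\bar z)-\Phi(t)$ are
$$\frac{(\bar z-z(t))\theta_i}{(1+\bar z\theta_i)(1+z(t)\theta_i)}.$$
They share one sign and sum to $g(\bar z)-t$, which proves (i). Under (R) we may take $\omega=C_0$. Then $\varepsilon$ and the denominators are bounded, so $|\bar z-z(t)|\le C$. This proves (ii). **Q.E.D.**

LEMMA A.3: *Under (R), for any $a\in\mathbb R^p$ and any $w\in\mathbb R^m$, the variable $f:=\sum_{t\le m}w_t(a'q_t)^2$ satisfies*
$$|f-Ef|_\ell\le C(\sqrt\ell\|w\|+\ell\|w\|_\infty)\,a'\Theta a.$$

**Proof.** Assume $a'\Theta a=1$. Let $V=Z\Theta^{1/2}$ have rows $v_1',\dots,v_m'$. Write $V=LQ$, where $L$ is lower triangular and $Q$ has rows $q_t'$. Then $\|L^{-1}\|^2=\|S^{-1}\|$.

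Step 1. We bound the gradient of $f$ with respect to $Z$. Let $V_t$ be the first $t$ rows of $V$. The differential $dP_t$ equals $V_t^+dV_t(I-P_t)$ plus its transpose. By triangularity, $V_t^+dV_t=\sum_{s\le t}q_se_s'L^{-1}dV$. Since $f=\sum_t(w_t-w_{t+1})a'P_ta$, we get $\nabla f=2(L^{-1})'G$, where row $s$ of $G$ is $(a'q_s)\,a'T_s\Theta^{1/2}$ and
$$T_s:=\sum_{t\ge s}(w_t-w_{t+1})(I-P_t)=w_sI-w_sP_s-\sum_{t>s}w_tq_tq_t'.$$
Put $h:=\|\Theta\|^{1/2}\|P_ma\|$ and $\beta^2:=\sum_tw_t^2(a'q_t)^2$. Let $G_1$ have rows $w_s(a'q_s)a'\Theta^{1/2}$. Orthonormality of the $q_t$ gives
$$\|\Theta^{1/2}(T_s-w_sI)a\|\le|w_s|h+\|\Theta\|^{1/2}\beta.$$
Therefore
$$\|G_1\|_F=\beta,\qquad\|G-G_1\|_F\le2h\beta. \tag{A.1}$$

Step 2. We have $a'q_t=a'(I-P_{t-1})v_t/L_{tt}$. Given the past, the numerator is centered normal with standard deviation $\|\Theta^{1/2}(I-P_{t-1})a\|\le1+h$. Hence there are iid standard normal $\xi_t$ with
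$$\beta\le\|L^{-1}\|(1+h)\Big(\sum_tw_t^2\xi_t^2\Big)^{1/2}.$$
Also $h^2\le\|\Theta\|\|S^{-1}\|\|Va\|^2$, where $\|Va\|^2\sim\chi^2_m$. Combining these bounds,
$$\|\nabla f\|_F\le8\|S^{-1}\|\big(1+\|S^{-1}\|\|\Theta\|\|Va\|^2\big)\Big(\sum_tw_t^2\xi_t^2\Big)^{1/2}.$$
By Gaussian concentration, the last factor has $|\cdot|_{4\ell}$ norm at most $\|w\|+C\sqrt\ell\|w\|_\infty$. The same norm of $\|Va\|^2$ is at most $Cm$. Hölder's inequality and (R) give
$$\big|\,\|\nabla f\|_F\big|_\ell\le C(\|w\|+\sqrt\ell\|w\|_\infty).$$

The function $f$ is bounded, and it is smooth off an algebraic set of codimension at least two. So the Gaussian inequality $|f-Ef|_\ell\le C\sqrt\ell\,\big|\,\|\nabla f\|_F\big|_\ell$ applies (Pisier, 1986, Theorem 2.2). **Q.E.D.**

**Proof of Theorem 1.** (i). By polarization it suffices to take $a=b$ with $a'\Theta a=1$. Recall that $tr\,\Theta=1$ and $\|\Theta\|\le1/r$. Let $f:=a'\hat\Theta a$.

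Step 1. For complex $|z|\le r/3$,
$$|g(z)-z|=\Big|\sum_i\frac{z^2\theta_i^2}{1+z\theta_i}\Big|\le\frac{|z|}2.$$
By Rouché's theorem, for $|\tau|<r/6$ the equation $g(z)=\tau$ has exactly one root in $|z|<r/3$, and that root is simple. It is the analytic continuation of $z(\tau)$.

Thus $\phi(\tau):=a'\Phi(\tau)a$ is analytic and bounded by $r/2$ on $|\tau|<r/6$, with $\phi(0)=0$ and $\phi'(0)=1$. Cauchy's estimates give
$$|\phi'|\le6\ \text{ on }|\tau|\le r/12,\qquad|\phi''|\le C/r\ \text{ on }|\tau|\le r/24. \tag{A.2}$$
Setting one eigenvalue of $\Theta$ to zero leaves effective rank at least $r-1$. So Lemma A.1 shows that (R) holds with an absolute constant, even with $2m$ in place of $m$.

Step 2. By (A.2), on $[0,m]$ the function $\phi'$ is within $12\cdot2^{-d}\le12/m$ of its Taylor polynomial of degree $d-1$. Using (5) and $\int|H_d|\le d$,
$$\sum_tw_t(\phi(t)-\phi(t-1))=\int_0^1H_d(x)\phi'(mx)\,dx+O(d/r)=1+O(d/m).$$
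The left side equals $\sum_t(w_t-w_{t+1})\phi(t)$. Lemma A.2(ii) and (6) now give
$$|Ef-1|\le Cd^3/m. \tag{A.3}$$
Since $d^3/m\le Cd/\sqrt m$, Lemma A.3 and (6) prove (i).

(ii). Let $E_{jk}:=|\hat\Theta_{jk}-\Theta_{jk}|/\sqrt{\Theta_{jj}\Theta_{kk}}$. Then
$$|\hat\rho_{jk}-\rho_{jk}|\le C\max(E_{jj},E_{kk},E_{jk}). \tag{A.4}$$
This is a Lipschitz bound if the maximum is at most $1/2$, and otherwise it follows from truncation. For the first claim use (i) with $\ell=2$. For the second use $\ell=\log p$ and $E\max E_{jk}\le p^{2/\ell}\max|E_{jk}|_\ell$. Both claims are trivial if $\ell>m$ or $\delta>1$.

(iii). Let $\eta:=\sqrt{m/r}$ and $f_0:=\sum_tw_t(a'v_t)^2$. We use the notation of Lemma A.3. Here $O(\cdot)$ refers to every fixed moment norm.

For $s<t$ we have $L_{ts}=q_s'v_t$. For unit vectors $x,y$, the sum $\sum_{s<t}x_tL_{ts}y_s$ is a martingale with conditionally normal increments and total conditional variance at most $1/r$. A net argument shows that the strictly lower part of $L$ has norm $O(\eta)$. Moreover,
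$$L_{tt}^2=\|v_t\|^2-\sum_{s<t}L_{ts}^2,\qquad\max_t\big|\|v_t\|^2-1\big|=O(r^{-1/2}\log m).$$
Hence $\|L-I\|$ and $\|L^{-1}-I\|$ are $O(\eta)$. Also $h=O(\eta)$, and uniformly in $t$,
$$a'q_t-a'v_t=(L_{tt}^{-1}-1)a'v_t-L_{tt}^{-1}a'P_{t-1}v_t=O(\eta).$$
The rows of $\nabla f_0$ are $2w_s(a'v_s)a'\Theta^{1/2}$. So (A.1) gives $\|\nabla(f-f_0)\|_F=O(\eta\|w\|)$.

We have $Ef_0=1$ and $\|w\|\ge m^{-1/2}$. The Gaussian Poincaré inequality and (A.3) then give $|f-f_0|_2=o(\|w\|)$. By polarization, the standardized $\{j,k\}$ block of $\hat\Theta$ equals that of $\sum_tw_tv_tv_t'$ up to $o_p(\|w\|)$.

Since $\|w\|_\infty/\|w\|\to0$, Lyapunov's theorem applies. The delta method gives the usual variance $(1-\rho_{jk}^2)^2$ of a Gaussian correlation. **Q.E.D.**

The next lemma drives the lower bound. It finds a perturbation $D$ that moves the target by a factor $\log p$ more than it moves the observed vectors $q_t$ on average.

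LEMMA A.4: *For large $p$ there are diagonal matrices $\Lambda,D$ and an integer $d\asymp\log p$ such that $I\preceq\Lambda\preceq\frac32I$, $\|D\|\le p^{1/40}$, and, when $\Theta=\Lambda$,*
$$tr(\Lambda D)=pd,\qquad E\sum_{t=1}^p(q_t'Dq_t)^2\le Cp.$$

**Proof.** Step 1. Let $d:=\lfloor c_0\log p\rfloor$ and $\delta_l:=(1+l/(2d))/64$ for $l=1,\dots,2d$. Let $\Pi(u):=\prod_l(1+\delta_lu)$, and let $\tilde\Pi$ be its Taylor polynomial of degree $d$. Define
$$\Psi_0(u):=\frac1d\int_0^uH_d,\qquad\Psi:=\Psi_0\,\tilde\Pi/\Pi.$$
For complex $|u|\le2$ we have $|\Pi-\tilde\Pi|\le2^{2d}16^{-d}$ and $|\Pi|\ge(15/16)^{2d}\ge2^{-d}$. Thus $\tilde\Pi/\Pi-1$ and its derivative are bounded by $2^{-d}$ on $[0,1]$. By (5), $|\Psi_0|\le1$ on $[0,1]$, and
$$\Psi'(0)=d,\qquad\int_0^1\Psi'(u)^2du\le4. \tag{A.5}$$

The function $\Psi(u)/u$ is a proper rational function with simple poles $u_l=-1/\delta_l\in[-64,-32]$. Hence
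$$\Psi(u)=\sum_l\frac{c_lu}{1+\delta_lu},\qquad c_l=\frac{\Psi_0(u_l)\tilde\Pi(u_l)}{u_l\prod_{i\ne l}(1-\delta_i/\delta_l)}.$$
Chebyshev's bound on the growth of polynomials gives $|\Psi_0(u_l)|\le C^d$. Also $|\tilde\Pi(u_l)|\le9^d$. The product has modulus at least $(l-1)!(2d-l)!/(4d)^{2d-1}\ge C^{-d}$. Therefore $|c_l|\le C^d$.

Split the coordinates into $2d$ blocks of sizes $p_l\ge\lfloor p/(2d)\rfloor$. On block $l$ set
$$\Lambda_{ii}:=1+\delta_l,\qquad D_{ii}:=\frac{p\,c_l}{p_l(1+\delta_l)}.$$
Then $\|D\|\le C^d\le p^{1/40}$ if $c_0$ is small.

Step 2. With $u=z/(1+z)$, the entries of $R(z)$ on block $l$ equal $(1+\delta_l)u/(1+\delta_lu)$. Hence $tr(DR(z))=p\Psi(u)$. Differentiating at zero gives $tr(\Lambda D)=pd$.

Put $\psi(\tau):=tr(D\Phi(\tau))$. The derivative of $g$ with respect to $u$ is at least $p/2$. So (A.5) gives
$$\int_0^p\psi'(\tau)^2d\tau\le8p. \tag{A.6}$$

Step 3. Let $b_t:=q_t'Dq_t$. Partition $\{1,\dots,T\}$ into intervals of length $\lceil p^{3/4}\rceil$, where $T\le p-p^{9/10}$ is as large as possible. The terms with $t>T$ contribute at most $2p^{9/10}\|D\|^2=o(p)$.

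For $t\le T$, Lemma A.1 allows $\omega=Cp^{-4/5}$ in Lemma A.2(i). This gives $|E\,tr(DP_t)-\psi(t)|\le Cp^{2/5}\|D\|$. Resampling one $v_s$ changes $tr(DP_t)$ by at most $2\|D\|$. By the Efron-Stein inequality,
$$|tr(DP_t)-\psi(t)|_2\le C\sqrt p\,\|D\|.$$
So on each interval, the average of the $b_t$ differs from the average of $\psi'$ by at most $Cp^{-1/4}\|D\|=o(1)$ in $|\cdot|_2$.

It remains to compare $b_t$ with its interval average. Let $Q_t:=I-P_{t-1}$, which has rank $p-t+1\ge p^{9/10}$. Put
$$\bar b_t:=\frac{tr(DQ_t\Lambda Q_t)}{tr(Q_t\Lambda)},\qquad\text{so that}\qquad b_t-\bar b_t=\frac{v_t'Q_t(D-\bar b_tI)Q_tv_t}{v_t'Q_tv_t}.$$
We have $|\bar b_t|\le\|D\|$. Given the past, the last numerator is a centered Gaussian quadratic form with $|\cdot|_4$ norm at most $C\|D\|\sqrt{p-t+1}$. The denominator dominates a $\chi^2_{p-t+1}$ variable. Hence $|b_t-\bar b_t|_2\le Cp^{-9/20}\|D\|$.

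Since $Q_t-Q_{t+1}$ is a rank one projector, $|\bar b_{t+1}-\bar b_t|\le Cp^{-9/10}\|D\|$. Thus $b_t$ is within $Cp^{-3/20}\|D\|=o(1)$ of its interval average in $|\cdot|_2$. Jensen's inequality and (A.6) finish the proof. **Q.E.D.**

**Proof of Theorem 2.** We may assume $n\ge p$, since extra rows can be ignored. We may also assume that estimators take values in $[-1,1]$. The scale of $\Theta$ plays no role, so we drop its normalization.

Step 1. We reduce the data to the nested null spaces $\mathcal N:=(N_t)$. Let $X_0$ be the $n\times p$ matrix whose first rows are $q_p',\dots,q_1'$ and whose other rows are zero. We fix the signs so that $X_0$ is a function of $\mathcal N$. Then $X=LX_0$ for a random invertible lower triangular $L$.

The group of such matrices is solvable, hence amenable. It therefore carries probability measures $\nu_i$ with the following property: if $M\sim\nu_i$, the total variation distance between the laws of $ML$ and $M$ tends to zero for every fixed $L$ (Bondar and Milnes, 1981).

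Draw $\Theta$ from any prior, and draw $M\sim\nu_i$ independently of $(\Theta,X)$. By dominated convergence, the distance between the laws of $(\Theta,MX)$ and $(\Theta,MX_0)$ tends to zero. So the minimax risk is at least the Bayes risk given $\mathcal N$.

Step 2. We define the priors. Take $\Lambda,D,d$ from Lemma A.4. Let $\epsilon:=c_1\sqrt{\ell/p}$, with $\ell=1$ for the first bound and $\ell=\log p$ for the second.

For a unit vector $a$, the prior $\pi_a$ is as follows. Draw $x\sim N(0,I+\epsilon D)$. Draw $O$ uniformly among the orthogonal matrices with $O'a=x/\|x\|$. Set $\Theta=O\Lambda O'$. Let $\pi_0$ be the prior obtained with $\epsilon=0$. Under $\pi_0$ the matrix $O$ has the Haar law, so $\pi_0$ does not depend on $a$.

Let $Q$ have as columns the Gram-Schmidt vectors for covariance $\Lambda$, drawn independently of $(x,O)$. Then $\mathcal N$ has the law of the nested spans of the columns of $OQ$. Given $(x,Q)$, the matrix $OQ$ is uniform subject to $(OQ)'a=Q'x/\|Q'x\|$. So its law is obtained from that of $Q'x$ by a Markov kernel that does not depend on $\epsilon$.

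Write $\mathbb P_a,\mathbb P_0$ for the laws of $\mathcal N$ under the two priors. The data processing inequality gives
$$KL(\mathbb P_a,\mathbb P_0)\le KL\big(\mathrm{law}(Q'x),N(0,I)\big).$$

Step 3. Let $J$ be a diagonal matrix of independent random signs. Then $QJ$ has the law of $Q$. Fix $Q$ and put $B:=\epsilon Q'DQ$, so that $p\|B\|^4\to0$. Let $\mu_B$ be the mixture over $J$ of $N(0,I+JBJ)$. A Gaussian integral, followed by the power series of the log determinant, gives
$$1+\chi^2(\mu_B,N(0,I))=E_J\det(I-BJBJ)^{-1/2}\le E_J\exp\Big(\tfrac12\sum_{s,t}B_{st}^2J_{ss}J_{tt}+p\|B\|^4\Big).$$
We have $\sum_{s,t}B_{st}^4\le p\|B\|^4$. By the Hanson-Wright inequality (Vershynin, 2018, Theorem 6.2.1), the terms with $s\ne t$ form a centered variable with subexponential norm at most $C\sqrt p\|B\|^2$. They therefore contribute a factor of at most $\exp(Cp\|B\|^4)$.

Now use $KL\le\log(1+\chi^2)$, convexity of $KL$, and Lemma A.4:
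$$KL(\mathbb P_a,\mathbb P_0)\le\tfrac12E\sum_tB_{tt}^2+o(1)\le Cc_1^2\ell+o(1). \tag{A.7}$$

Step 4. For $i\le p/2$ let $a_i^\pm:=(e_{2i-1}\pm e_{2i})/\sqrt2$. Then
$$2\Theta_{2i-1,2i}=a_i^{+\prime}\Theta a_i^+-a_i^{-\prime}\Theta a_i^-.$$
Let $\bar\lambda:=tr\,\Lambda/p$, and let $b$ be a unit vector. Under $\pi_0$, the vector $O'b$ is uniform on the sphere. Under $\pi_a$ with $b\perp a$, it is uniform on the sphere of $x^\perp$. In both cases
$$|b'\Theta b-\bar\lambda|\le C\sqrt{(\log p)/p}=o(\epsilon d)$$
with probability at least $1-p^{-2}$.

Under $\pi_a$ we have $a'\Theta a-\bar\lambda=x'(\Lambda-\bar\lambda I)x/x'x$. Lemma A.4 and the Cauchy-Schwarz inequality give $|tr\,D|=|\sum_tq_t'Dq_t|\le Cp$. So for large $p$ the numerator has mean
$$\epsilon(pd-\bar\lambda\,tr\,D)\ge\epsilon pd/2.$$
Its standard deviation is $O(\sqrt p)=o(\epsilon pd)$, and $x'x/p\to1$ in probability.

The diagonal entries of $\Theta$ lie in $[1,3/2]$. Hence, with probability tending to one under $\pi_{a_i^+}$,
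$$|\rho_{2i-1,2i}|\ge\epsilon d/20,\qquad\max_{j\ne i}|\rho_{2j-1,2j}|\le\epsilon d/100.$$
Under $\pi_0$ the second bound holds for all $j$. On these events, an estimator with error below $\epsilon d/50$ identifies the prior.

Take $c_1$ small. For $\ell=1$, apply (A.7) and Pinsker's inequality to $\pi_0$ and $\pi_{a_1^+}$. For $\ell=\log p$, apply Fano's inequality to the $\lfloor p/2\rfloor$ priors $\pi_{a_i^+}$, with the mutual information bounded by (A.7). In both cases the Bayes risk under the uniform mixture of the priors is at least $c\,\epsilon d$. This proves the last statement of the theorem.

Step 5. If $p=2r$ we are done. Let $p>2r$, and draw $\Theta_0$ from the mixture of Step 4 in dimension $2r$. Independently, draw $\Xi$ uniformly among the $(p-2r)\times2r$ matrices of norm at most $1/2$. Let $\Theta$ be the covariance matrix of
$$v=(v^0,\ \Xi v^0+\eta v^1),$$
where $v^0\sim N(0,\Theta_0)$ and $v^1\sim N(0,I)$ are independent. The leading block of $\Theta$ is $\Theta_0$, so the partial correlations in that block are unchanged. For small $\eta>0$ we have $tr\,\Theta\ge2r$ and $\|\Theta\|\le2$, so Assumption 2 holds.

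Define $\Xi_1$ by $\Xi_1v_t^0=v_t^1$ for $t\le2r$. The span of $v_1,\dots,v_{2r}$ is the graph of $\Xi+\eta\Xi_1$. Modulo this graph, $v_t$ equals $(0,\eta(v_t^1-\Xi_1v_t^0))$. So $\mathcal N$ is a function of three objects:

- the nested spans of $v_1^0,\dots,v_{2r}^0$;
- the matrix $\Xi+\eta\Xi_1$;
- the nested spans of the vectors $v_t^1-\Xi_1v_t^0$, $t>2r$.

Rotating all the $v_t^1$ rotates the third object. It is therefore uniform and independent of $\Theta_0$ and the $v^0_t$. The matrix $\Xi$ has a density and is independent of $\Theta_0$ and all $v_t^0,v_t^1$. So replacing the second object by $\Xi$ changes the joint law by $o(1)$ in total variation as $\eta\to0$.

The Bayes risk thus converges to the Bayes risk given the first object alone. Step 4 in dimension $2r$ bounds that risk from below. **Q.E.D.**

**Proof of Theorem 3.** Constants depend on $\gamma,\kappa$, and we may assume that $p$ is large. Put $m:=p-\lceil n/2\rceil$ and $s:=p-\lfloor n/4\rfloor$.

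Step 1. At least $s$ eigenvalues of $\Theta$ are at least $\|\Theta\|/\kappa$. So $1/p\le\|\Theta\|\le2\kappa/p$. The equation $g(z(m))=m$ gives $z(m)\le\kappa pm/(s-m)\le C_1p$. Also $\kappa pS_i$ dominates a standard Wishart matrix with $s-1$ degrees of freedom.

By Lemma A.1, (R) holds with $\ell=\log p$. Apply Lemma A.2(ii), and Lemma A.3 with weights equal to one up to $t$ and zero afterwards. This gives
$$|a'(P_t-\Phi(t))a|_\ell\le C\sqrt{\ell p}\;a'\Theta a,\qquad t\le m. \tag{A.8}$$

Step 2. The function $y\mapsto g(py)/p$ is analytic and bounded on a fixed complex neighborhood of $[0,C_1]$. Its derivative is at least $c$ on that segment. On a thinner convex neighborhood the real part of the derivative is at least $c/2$. There the function is injective, and its image contains a fixed neighborhood of $[0,m/p]$.

Consequently $F_a(x):=a'\Phi(mx)a/m$ is analytic and bounded by $Ca'\Theta a$ on a fixed domain $\mathcal D:=\{x\in\mathbb C:\mathrm{dist}(x,[0,1])<c_2\}$. It satisfies $F_a'(0)=a'\Theta a$.

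Step 3. Let $\mathcal I:=[1-\gamma/3,1]$. Every $P_t$ with $t/m\in\mathcal I$ is observed. By the two-constants theorem (Ransford, 1995, Theorem 4.3.7) and Cauchy's estimate, there is $\alpha\in(0,1)$ such that every bounded analytic $F$ on $\mathcal D$ satisfies
$$|F'(0)|\le C\big(\sup_{\mathcal I}|F|\big)^\alpha\big(\sup_{\mathcal D}|F|\big)^{1-\alpha}.$$
Put $\delta:=p^{-1/2}$. The grid $t/m$ has spacing at most $\delta$, and $|F'|\le C\sup_{\mathcal D}|F|$ on $\mathcal I$. Hence
$$|F'(0)|\le C\delta^{\alpha-1}\max_{t/m\in\mathcal I}|F(t/m)|+C\delta^\alpha\sup_{\mathcal D}|F|.$$
Apply the Hahn-Banach theorem to the functions that are real on the real axis. It gives real numbers $\omega_t$, supported on this grid, such that for all such $F$,
$$m\sum_t|\omega_t|\le C\delta^{\alpha-1},\qquad\Big|F'(0)-m\sum_t\omega_tF(t/m)\Big|\le C\delta^\alpha\sup_{\mathcal D}|F|.$$
With $F=F_a$ and (A.8),
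$$\Big|a'\Big(\sum_t\omega_tP_t-\Theta\Big)a\Big|_\ell\le C\sqrt\ell\,p^{-\alpha/2}\,a'\Theta a.$$
Polarization and the argument for Theorem 1(ii) finish the proof. **Q.E.D.**

**Proof of Theorem 4.** Condition on $(F,M)$, put $G:=M^{-1}F$, and normalize $tr\,\Omega=1$. Fix $t\le m$, and restrict $G$ and $U$ to their first $p-t$ rows. Then $N_t=\ker(GA'+U)$.

Let $G_\perp$ have $p-t-K$ orthonormal columns that are orthogonal to those of $G$. Both $N_t$ and $\ker U$ lie between
$$N^-:=\ker U\cap\ker A'\qquad\text{and}\qquad N^+:=\ker(G_\perp'U).$$
Let $P_t^U$ be the projector on $\ker U$, and let $\Delta$ be the difference of the projectors on $N^+$ and $N^-$. Then $-\Delta\preceq P_t-P_t^U\preceq\Delta$, so
$$|(P_t-P_t^U)_{jk}|\le\sqrt{\Delta_{jj}\Delta_{kk}}. \tag{A.9}$$

By Lemma 1, $N^+$ is distributed as the span of $t+K$ draws from $N(0,\Omega)$. For $t>K$, conditioning on $A'v_1,\dots,A'v_t$ shows that $N^-$ is distributed as the span of $t-K$ draws from $N(0,\Omega^\perp)$, where
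$$\Omega^\perp:=\Omega-\Omega A(A'\Omega A)^{-1}A'\Omega=\lim_{c\to\infty}(\Sigma_U+cAA')^{-1}.$$
This matrix has trace at least $1/2$ and effective rank at least $r-K$. So Step 1 of the proof of Theorem 1 gives (R) for it as well.

Let $R,\Phi$ refer to $\Omega$, and let $R^\perp,\Phi^\perp$ refer to $\Omega^\perp$. Since $\Omega^\perp\preceq\Omega$, we have $\Phi^\perp(\tau)\succeq R^\perp(z(\tau))$. Moreover,
$$R(z)=zW_z,\qquad R^\perp(z)=z\big[W_z-W_zA(A'W_zA)^{-1}A'W_z\big].$$
Therefore $\Phi^\perp_{jj}(\tau)\ge(1-\mu)\Phi_{jj}(\tau)$. Lemma A.2(ii) and (A.2) give, for every $t\le m$,
$$E\Delta_{jj}\le\Phi_{jj}(t+K)-(1-\mu)\Phi_{jj}((t-K)_+)+C\Omega_{jj}\le C(1+K+m\mu)\Omega_{jj}.$$

By (A.9) and (6), replacing $P_t$ by $P_t^U$ in (4) changes each standardized entry by at most $Cd^3((1+K)/m+\mu)$ in expectation. Apply Theorem 1(i) to $U$, and then (A.4). **Q.E.D.**
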